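# Relaxed Fair Regression with General Penalties: A Convex Potential and the Exact Condition for Deterministic Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalizing violations of demographic parity is a standard way of trading accuracy for fairness. When the sensitive attribute is hidden at prediction time, Generali Lince, Divol, Flamary, Gaucher and Loiseau showed that the optimal regressor is given by transport maps. Their theorem treats two groups and two transport costs, replaces the Wasserstein disparity by an upper bound, and assumes that the data charge no measurable graph. We lift the first three restrictions and replace the assumption by a necessary and sufficient one. For any number of groups, and for a class of penalties containing all lower semicontinuous transport costs that vanish on the diagonal, every optimal predictor is a partial subgradient of a convex function. Optimal predictors are deterministic for all these penalties if and only if the data charge no graph of a difference of convex functions. We also give an estimator with an $n^{-1/2}$ guarantee, and show that optimizing the upper bound in place of the true disparity can inflate the excess risk by an unbounded factor.

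## 1 Introduction

Demographic parity (DP) asks that a prediction have the same distribution in every sensitive group. Since this can cost a great deal of accuracy, one often minimizes the risk plus a penalty on the disparity between the group distributions. In the *aware* setting the predictor sees the group. In the *unaware* setting it does not, and one prediction contributes to several group distributions at once. Optimal predictions may then have to be drawn at random, which is hard to defend when they concern individuals. This paper describes the optimal predictor and determines when it needs no randomization.

**Related works.** Under awareness, exact DP leads to a Wasserstein barycenter [3, 4]. Its $\mathcal W_2$ relaxation is solved in [5], and Wang, Zhang and Wong [6] treat pairwise $\mathcal W_p$ constraints. Under unawareness, the algorithms of [7, 8] handle several groups by producing randomized predictions on a grid. Divol and Gaucher [2] characterized the exactly fair regressor for two groups. The closest work is that of Generali Lince et al. [1], who extended this characterization to two relaxations. They list general costs, more than two groups and statistical guarantees as open problems.

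Our tools come from transport theory. Zajíček [9] showed that the singular set of a convex function is covered by graphs of differences of convex functions. Gangbo and McCann [10] used this fact to construct optimal maps, and Gigli [11] proved their condition sharp; see also [12]. Convex dual potentials appear in moment persuasion [13], and Komlós' theorem [15] is used for dual attainment in [16]. Prescribing all the group distributions gives the simultaneous transport problem of [14].

**Outline and contributions.**

- **General penalties.** Theorem 1 (Section 2.2) represents optimal predictors by a convex potential. It covers any number of groups, true disparities, hard constraints and many nonconvex penalties.
- **The exact assumption.** The condition for determinism in Theorem 1 is necessary and sufficient, and strictly weaker than that of [1, 2]. Section 2.3 shows that it is already sharp for the quadratic problem of [1] and for exact DP. Section 2.4 identifies what the older assumption characterizes.
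- **Estimation.** Section 3 gives a finite-sample guarantee that applies to the true $\mathcal W_2^2$ disparity.
- **Comparison.** In Section 4, both relaxation paths of [1] lie arbitrarily far from the true accuracy–fairness frontier.

**Notation.** The set $\mathcal P(\mathbb R)$ of probability measures carries the weak topology, and l.s.c. means lower semicontinuous. We write $\mathrm{OT}_c$ for the optimal transport cost, $c_2(y,y')=(y-y')^2$, $c_0(y,y')=\mathbf 1_{y\ne y'}$ and $a_\pm=\max(\pm a,0)$. A measure *charges* a set if it gives it positive mass. If $g(h,v)<\infty$, then $\partial_hg(h,v)$ is the set of $y$ such that $g(h',v)\ge g(h,v)+y(h'-h)$ for all $h'\in\mathbb R$.

## 2 A framework for relaxed fair regression with general penalties

Let $X\in\mathcal X$ be the features, $S\in\{1,\dots,K\}$ the group, and $Y$ a square-integrable response. Put $p_s=\mathbb P(S=s)>0$, $\eta(x)=\mathbb E[Y\mid X=x]$ and $H=\eta(X)$. A *predictor* $\hat Y$ is a function of $X$ and an independent random seed. Its excess risk is $R(\hat Y)=\mathbb E(\hat Y-H)^2$. The aware setting is the case where $S$ is a function of $X$.

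### 2.1 Existing results for two groups

For two groups, labelled $\pm$, let
$$\Delta(x)=\frac{\mathbb P(S=+\mid X=x)}{p_+}-\frac{\mathbb P(S=-\mid X=x)}{p_-},$$
and suppose that $m=\mathbb E[\Delta(X)_+]>0$. Let $\mu^\pm$ be the law of $(H,\Delta(X))$ under the probability $(\Delta(X)_\pm/m)\,\mathbb P$, and let $c_u((h,d),y)=(h-y)^2/|d|$. The problem studied in [1] is
$$\inf_{\nu^+,\nu^-}\ \mathrm{OT}_{c_u}(\mu^+,\nu^+)+\mathrm{OT}_{c_u}(\mu^-,\nu^-)+\lambda\,\mathrm{OT}_c(\nu^+,\nu^-).\tag{$P_{\lambda,c}$}$$
We regard a solution as a pair of optimal plans $\gamma^\pm$ from $\mu^\pm$ to minimizing measures $\nu^\pm$.

Theorem 1 of [1] assumes that $c\in\{c_2,c_0\}$ and that $\mu^\pm$ charge no measurable graph $\{h=F(d)\}$. It concludes that $(P_{\lambda,c})$ is solved by maps $T^\pm$, and that the corresponding penalized regression problem is solved by
$$f^*=T^+(\eta,\Delta)\ \text{ on }\{\Delta>0\},\qquad f^*=T^-(\eta,\Delta)\ \text{ on }\{\Delta<0\},\qquad f^*=\eta\ \text{ elsewhere}.\tag{1}$$
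The measures $\nu^\pm$ are not the group distributions of the prediction. For $c_2$, the penalty $m\mathcal W_2^2(\nu^+,\nu^-)$ only bounds their disparity from above.

### 2.2 A convex potential for relaxed fairness

Fix bounded measurable *weights* $w:\mathcal X\to[0,\infty)^K$ with $\mathbb E\,w_s(X)=1$. Put $W=w(X)$, and define $\nu(\hat Y)\in\mathcal P(\mathbb R)^K$ by $\nu_s(\hat Y)(E)=\mathbb E[W_s\mathbf 1_E(\hat Y)]$. We use two choices.

- The *group weights* $w_s(x)=\mathbb P(S=s\mid X=x)/p_s$ make $\nu_s$ the law of $\hat Y$ given $S=s$. They satisfy $p\cdot W=1$.
- The *Jordan weights* $w_\pm=\Delta_\pm/m$ give the measures $\nu^\pm$ of [1].

Given a penalty $\Phi:\mathcal P(\mathbb R)^K\to[0,\infty]$, we minimize
$$J(\hat Y)=R(\hat Y)+\Phi(\nu(\hat Y)).\tag{2}$$
We call $\hat Y$ *deterministic* if it is almost surely a function of $(H,W)$.

**Definition 1 (Admissible penalty).** An l.s.c. penalty $\Phi$ is *admissible* if there is $y_0\in\mathbb R$ such that, with $\boldsymbol\delta=(\delta_{y_0},\dots,\delta_{y_0})$, we have $\Phi(\boldsymbol\delta)<\infty$ and
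$$\limsup_{t\downarrow0}\frac{\Phi((1-t)\nu+t\boldsymbol\delta)-\Phi(\nu)}t<\infty\qquad\text{whenever }\Phi(\nu)<\infty.$$

In words, giving a constant prediction to a random fraction $t$ of the population raises the penalty by at most $O(t)$. The following l.s.c. penalties clearly qualify.

1. Every convex penalty that is finite at $\boldsymbol\delta$. This includes $\lambda\mathrm{OT}_c$ for any l.s.c. cost $c:\mathbb R^2\to[0,\infty]$ vanishing on the diagonal, the Kolmogorov–Smirnov distance and the Kullback–Leibler divergence. It also includes their sums and maxima over pairs of groups.
2. Every nondecreasing function of a convex penalty that vanishes at $\boldsymbol\delta$. This includes $\mathcal W_p$ itself and hard constraints, exact DP among them.
3. Every penalty, convex or not, that is Lipschitz for total variation.

**Definition 2 (DC graph).** A *DC graph* is a set $\{(A(v)-B(v),v):v\in P\}$. Here $P\subset\mathbb R^K$ is convex with $\mathbb P(W\in P)=1$, the functions $A,B:P\to\mathbb R$ are convex, and $P,A,B$ are universally measurable.

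**Assumption (DC).** For every DC graph $\mathcal G$, $\ \mathbb P((H,W)\in\mathcal G,\ W\ne0)=0$.

**Theorem 1.** *Let $\Phi$ be admissible.*

*(a) Problem (2) has a minimizer. For every minimizer $\hat Y$ there is a convex Borel function $g:\mathbb R\times\mathbb R^K\to\mathbb R\cup\{+\infty\}$, with $g(H,W)$ integrable, such that*
$$\hat Y\in\partial_hg(H,W)\quad\text{almost surely.}$$

*(b) The points $(h,v)$ where $\partial_hg$ has more than one element satisfy $v\neq0$ and are covered by countably many DC graphs.*

*(c) Under (DC), every minimizer is deterministic, and is given by $f^*(x)=\partial_hg(\eta(x),w(x))$. If $\Phi$ is also convex, the minimizer is almost surely unique.*

*Conversely:*

*(d) For group weights, if (DC) fails, then some convex admissible penalty has several minimizers, one of which is not deterministic.*

The proof is in Appendix A. Parts (a) and (b) need no regularity of the data. Parts (c) and (d) show that, for each fixed distribution and any $K$, (DC) is the exact condition for determinism.

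### 2.3 New results for two groups

For two groups, (DC) involves only functions of one variable. Call $\{h=A(d)-B(d)\}$ a *DC curve* if $A,B:\mathbb R\to\mathbb R$ are convex.

**Lemma 1.** *For either choice of weights, the preimage of a DC graph in the $(h,d)$-plane is covered by countably many DC curves. For Jordan weights, (DC) holds if and only if $\mu^\pm$ charge no DC curve. For group weights, it holds if and only if the law of $(H,\Delta(X))$ charges no DC curve.*

We can now answer the question of general costs.

**Corollary 1 (All transport costs).** *Let $0<\lambda<\infty$, and let $c:\mathbb R^2\to[0,\infty]$ be l.s.c. and vanish on the diagonal. Suppose that $\mu^\pm$ charge no DC curve. Then $(P_{\lambda,c})$ has a unique solution, induced by maps $T^\pm$, and (1) is the unique minimizer of $R+\lambda m\,\mathrm{OT}_c(\nu^+,\nu^-)$.*

*Suppose further that $c(y,y')=\rho(y-y')$. For $z_i=(h_i,d_i)$, put $b=h_1-h_2$, $s=|d_1|+|d_2|$ and*
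$$C(z_1,z_2)=\min_u\{(b-u)^2/s+\lambda\rho(u)\},$$
*and let $u^*$ be the smallest minimizer. Then $(P_{\lambda,c})$ has value $\mathrm{OT}_C(\mu^+,\mu^-)$. Almost everywhere for any optimal plan of this last problem,*
$$T^+(z_1)=h_1-\frac{|d_1|}s(b-u^*),\qquad T^-(z_2)=h_2+\frac{|d_2|}s(b-u^*).\tag{3}$$

| Penalty | Remaining gap $u^*$ |
|---|---|
| $\mathcal W_2^2$ | $b/(1+\lambda s)$ |
| Total variation | $0$ if $b^2<\lambda s$, and $b$ if $b^2>\lambda s$ |
| $\mathcal W_1$ | $\operatorname{sign}(b)(\lvert b\rvert-\lambda s/2)_+$ |
| Constraint $\mathcal W_\infty\le\varepsilon$ | $b$ clipped to $[-\varepsilon,\varepsilon]$ |

The first two rows recover [1] under the weaker assumption. The last two are unaware counterparts of the rules in [6]. Since $\mathcal W_1$ is a norm of the difference of its arguments, the third row also solves the problem with the true $\mathcal W_1$ disparity.

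The penalty in Theorem 1(d) is built from the data. The next result, modelled on Gigli's converse to Brenier's theorem [11], shows that the condition cannot be weakened even for the fixed problems of [1, 2].

**Theorem 2 (Sharpness for a fixed penalty).** *Fix $\lambda\in(0,\infty]$, where $\lambda=\infty$ means exact DP, and let $\mu^+$ come from a two-group model. The following are equivalent.*

1. *$\mu^+$ charges no DC curve.*
2. *In every model with this $\mu^+$, Problem $(P_{\lambda,c_2})$ has a solution in which $\gamma^+$ is induced by a map.*

These three results are proved in Appendix B.

### 2.4 What separates the two assumptions

The assumption of [1, 2] fails whenever $\eta$ is a function of $\Delta$. Assumption (DC) can still hold in that case.

**Example 1.** Let $X$ be uniform on $[0,1]$ and $\mathbb P(S=+\mid X)=X$, so that $\Delta(x)=4x-2$. No regression function satisfies the assumption of [1, 2]. Almost every Brownian path $\eta$ satisfies (DC).

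The older assumption is the one needed for penalties that are not admissible.

**Proposition 1.** *For group weights, the following are equivalent.*

1. *$\mathbb P(H=F(W))=0$ for every Borel function $F$.*
2. *For every l.s.c. $\Phi$ with $\inf J<\infty$, Problem (2) has a deterministic minimizer.*

Both claims are proved in Appendix C. Together they show that admissibility cannot be dropped from Theorem 1.

## 3 Algorithmic implementation

Suppose that $\eta$ takes values in $[0,1]$, and restrict predictions to $[0,1]$ by setting $\Phi=\infty$ on other laws. Let $\mathcal H$ be the Hilbert space of absolutely continuous $\phi:[0,1]\to\mathbb R^K$ with $\|\phi\|^2=|\phi(0)|^2+\int|\phi'|^2<\infty$. Its reproducing kernel is $k_y=1+\min(y,\cdot)$. We consider penalties
$$\Phi(\nu)=\sup_{\phi\in\mathcal A}\sum_s\int\phi_s\,d\nu_s,$$
where $\mathcal A\ni0$ is a closed convex subset of the ball of radius $\Lambda$ in $\mathcal H$.

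By Kantorovich duality, the true disparity $\lambda\mathcal W_2^2(\nu_1,\nu_2)$ has this form, with
$$\mathcal A=\{\phi:\ \|\phi\|\le4\lambda,\ \ \phi_1(y)+\phi_2(y')\le\lambda(y-y')^2\text{ for all }y,y'\}.$$
Indeed, optimal potentials can be taken $2\lambda$-Lipschitz with $\phi_1(0)=0$ and $|\phi_2(0)|\le2\lambda$. Sums over pairs of groups are obtained by adding such sets.

**Dual ascent.** Fix estimates $\hat\eta$ with values in $[0,1]$ and $\hat w$ with $|\hat w|\le\omega$. Let $X_1,\dots,X_n$ be fresh i.i.d. unlabeled features. Starting from $\phi^1=0$, set
$$f_i(x)=\min\operatorname*{argmin}_{y\in[0,1]}\{(y-\hat\eta(x))^2+\hat w(x)\cdot\phi^i(y)\},\qquad
\phi^{i+1}=\operatorname{Proj}_{\mathcal A}\Big(\phi^i+\frac{\Lambda}{\omega\sqrt{2n}}\,\hat w(X_i)\,k_{f_i(X_i)}\Big).$$

**Final predictor.** Let $\hat Y_n=f_I(X)$ with $I$ uniform on $\{1,\dots,n\}$. Let $\bar f_n=\frac1n\sum_if_i$ be its nonrandomized average.

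**Proposition 2.** *With expectations taken over the sample,*
$$\mathbb E\,J(\hat Y_n)-\min J\le\varepsilon_n:=2\sqrt2\,\Lambda\Big(\frac\omega{\sqrt n}+\|\hat w-w\|_{L^1}\Big)+4\|\hat\eta-\eta\|_{L^1}.$$
*If $H$ has a conditional density given $W$ bounded by $\kappa$, then also $\mathbb E\|\bar f_n-f^*\|_{L^1}\le2\sqrt{\kappa\varepsilon_n}$.*

The scheme plays a best response against online gradient ascent [17], in the spirit of [7]. The rate $n^{-1/2}$ was obtained in [8] for constraints on the masses of grid points. Proposition 2, proved in Appendix D, gives it for Wasserstein penalties.

## 4 An exactly solvable comparison

The population solutions of $(P_{\lambda,c_2})$ and $(P_{\lambda,c_0})$ are called FAUST-U in [1]. We compare them with the optimum for the true disparity $D(f)$, the $\mathcal W_2$ distance between the two group distributions of $f(X)$.

**Proposition 3.** *For every $\epsilon\in(0,1/3)$ there is a model satisfying the assumption of [1], with $p_\pm=1/2$ and $|\eta|\le2$, in which:*

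1. *the least excess risk under exact DP is $1$;*
2. *some $f$ has $D(f)\le2\epsilon^3$ and $R(f)\le2\epsilon^2$;*
3. *every FAUST-U predictor $f$, for either cost and any $\lambda$, with $D(f)\le2\epsilon^3$ has $R(f)\ge1-3\epsilon$.*

The proof is in Appendix E. Tuning $\lambda$ therefore cannot make up for the choice of objective. The true disparity lets mass shared by the two groups carry part of the transport, while the upper bound keeps that mass fixed. The predictor in item 2 barely changes the gap between the group means, so a user who cares about that gap may still prefer the criterion of [1].

## 5 Limitations and perspectives

Our results concern scalar predictions and squared loss. The pairwise formula (3) needs two groups and Jordan weights, and in general the potential $g$ is not explicit. Assumption (DC) fails when $\eta$ is a smooth function of $\Delta$. Theorem 1(a) still applies there, and a particular penalty may still have a deterministic minimizer. Finally, Proposition 2 covers neither total variation nor hard constraints. We do not claim that its rates are optimal, and we have not tested the algorithm numerically.

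## Appendix A. Proof of Theorem 1

**Notation for the proofs.** Let $\mu$ be the law of $(H,W)$. Both $R$ and $\nu$ depend on a predictor only through the law $\gamma$ of $(H,W,\hat Y)$, and both are affine in $\gamma$. By disintegration, every law $\gamma$ with $(h,v)$-marginal $\mu$ comes from a predictor. Let $\Gamma$ be the convex set of such laws with $R(\gamma)<\infty$. For $\phi\in C_b(\mathbb R)^K$ write $\langle\phi,\nu\rangle=\sum_s\int\phi_s\,d\nu_s$, so that
$$\langle\phi,\nu(\gamma)\rangle=\int v\cdot\phi(y)\,d\gamma(h,v,y).$$

We use two classical results.

- *Komlós' theorem* [15]. A sequence bounded in $L^1(\mu)$ has a subsequence whose Cesàro means converge almost everywhere to an integrable function.
- *Measurable selection* (Jankov–von Neumann) [20]. The projection of a Borel subset of a product of Polish spaces is universally measurable, and the set has a universally measurable selection over its projection.

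### A.1 Construction of the potential: part (a)

After translating $H$ and $\hat Y$, we may assume that $y_0=0$.

**Step 1: existence.** The sublevel sets of $R$ in $\Gamma$ are closed, and they are tight because $\mathbb EH^2<\infty$. Hence they are compact. The map $\gamma\mapsto\nu(\gamma)$ is continuous because $W$ is bounded. So $J$ is l.s.c. with compact sublevel sets. It is finite at $\hat Y=0$, and therefore has a minimizer.

Fix any minimizer $\gamma^*$. Put $R^*=R(\gamma^*)$, $\nu^*=\nu(\gamma^*)$ and $\nu^t=(1-t)\nu^*+t\boldsymbol\delta$.

**Step 2: reduction to a convex penalty on a segment.** By admissibility there are $t_0\in(0,1]$ and $M\ge R^*/t_0$ such that $\Phi(\nu^t)\le\Phi(\nu^*)+Mt$ for $0\le t\le t_0$. For a $K$-tuple $\nu$ of finite signed measures, define
$$\Psi(\nu)=\inf\{Mt:\ t\in[0,1],\ \nu=\nu^t\},\qquad\inf\emptyset=\infty.$$
Suppose that $\nu(\gamma)=\nu^t$. If $t\le t_0$, optimality of $\gamma^*$ gives $R^*\le R(\gamma)+Mt$. If $t>t_0$, the same inequality holds because $Mt\ge R^*$. Thus
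$$R(\gamma)+\Psi(\nu(\gamma))\ge R^*\qquad\text{for all }\gamma\in\Gamma.\tag{4}$$

The function $\Psi$ is proper, convex and l.s.c. for the weak topology induced by $C_b(\mathbb R)^K$. By the Fenchel–Moreau theorem it is the supremum of its continuous affine minorants. On probability measures, additive constants can be absorbed into $\phi_1$. Hence, on $\mathcal P(\mathbb R)^K$,
$$\Psi=\sup_{\phi\in\mathcal B}\langle\phi,\cdot\rangle,\qquad\mathcal B=\{\phi\in C_b(\mathbb R)^K:\ \langle\phi,\nu^*\rangle\le0,\ \langle\phi,\boldsymbol\delta\rangle\le M\}.$$

**Step 3: approximate multipliers.** Put $L_\phi(\gamma)=R(\gamma)+\langle\phi,\nu(\gamma)\rangle$, and fix $n\ge1$. The sets $\{L_\phi\le R^*-2^{-n}\}$, for $\phi\in\mathcal B$, are compact. By (4) their intersection is empty, so finitely many of them, indexed by $\psi^1,\dots,\psi^N$, have empty intersection.

The image of $\Gamma$ under $(L_{\psi^1},\dots,L_{\psi^N})$ is thus a convex set disjoint from $(-\infty,R^*-2^{-n}]^N$. A separating hyperplane has a nonnegative normal, which we scale to a probability vector. The corresponding convex combination $\phi^n\in\mathcal B$ of the $\psi^j$ satisfies $L_{\phi^n}\ge R^*-2^{-n}$ on $\Gamma$.

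Define
$$u_n(h,v)=\min_y\{(y-h)^2+v\cdot\phi^n(y)\},\qquad e_n(h,v,y)=(y-h)^2+v\cdot\phi^n(y)-u_n(h,v)\ge0.$$
The smallest minimizer is a Borel function of $(h,v)$ and has finite risk, since $W$ and $\phi^n$ are bounded. Using it as a predictor gives $\int u_n\,d\mu\ge R^*-2^{-n}$. Since $\phi^n\in\mathcal B$ and $\mathbb EW_s=1$, we obtain
$$\int e_n\,d\gamma^*=R^*+\langle\phi^n,\nu^*\rangle-\int u_n\,d\mu\le2^{-n},\tag{5}$$
$$\int e_n(h,v,0)\,d\mu=\mathbb EH^2+\langle\phi^n,\boldsymbol\delta\rangle-\int u_n\,d\mu\le\mathbb EH^2+M+1.\tag{6}$$

**Step 4: passage to the limit.** The multipliers $\phi^n$ need not converge. We work instead with
$$g_n(h,v)=\tfrac12e_n(h,v,0)=\max_y\Big\{hy-\tfrac12y^2-\tfrac12v\cdot\big(\phi^n(y)-\phi^n(0)\big)\Big\}.$$
These functions are finite, nonnegative and jointly convex, and they satisfy $g_n(h,0)=h^2/2$. By (6) they are bounded in $L^1(\mu)$. The expression in braces equals $g_n(h,v)-\frac12e_n(h,v,y)$, so
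$$g_n(h',v)\ge g_n(h,v)+y(h'-h)-\tfrac12e_n(h,v,y)\qquad\text{for all }h,h',v,y.\tag{7}$$

Let $\bar g_n$ be the Cesàro means given by Komlós' theorem, and define $g=\limsup_n\bar g_n$ at every point. Then $g$ is nonnegative, convex, Borel and $\mu$-integrable.

For $\gamma^*$-almost every $(h,v,y)$ we have $\bar g_n(h,v)\to g(h,v)<\infty$. We also have $e_n(h,v,y)\to0$, because the bounds (5) are summable. At such a point, average (7) along the subsequence and take the upper limit. This gives $y\in\partial_hg(h,v)$. ∎

### A.2 The singular set: parts (b) and (c)

The covering argument is that of Zajíček [9], adapted to infinite values. Let $P$ be the projection of $\{g<\infty\}$ on the variable $v$. It is convex, universally measurable and contains $W$ almost surely. For $q\in\mathbb Q$, $N\in\mathbb N$ and $v\in P$, put
$$A_{q,N}(v)=\max\Big\{-N,\ \inf_h\big(g(h,v)-qh\big)\Big\}.$$
This function is real-valued and convex. It is universally measurable because its strict sublevel sets are projections of Borel sets.

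Suppose that the interval $\partial_hg(h,v)$ has more than one point. Then $v\neq0$, since $g(h,0)=h^2/2$. The interval contains rationals $q<q'$, and both infima are attained at $h$. For large $N$ it follows that
$$h=\frac{A_{q,N}(v)-A_{q',N}(v)}{q'-q}.$$
There are countably many triples $(q,q',N)$, which proves (b).

Under (DC), the singular set is therefore $\mu$-null. By (a), the conditional law of $\hat Y$ given $(H,W)$ is almost surely a Dirac mass. If $\Phi$ is convex, the average of two optimal laws is optimal, hence deterministic. The two predictors must then agree almost surely. This proves (c). ∎

### A.3 The converse: part (d)

Suppose that $\mu$ charges the graph of $A-B$ over $P$. By Lusin's theorem there are compact sets $D_n\subset P\cap\{p\cdot v=1\}$, on each of which $A$ and $B$ are continuous, such that $W\in D:=\bigcup_nD_n$ almost surely.

**Step 1: subgradients along faces.** For each $v\in D$ there are a $K\times K$ matrix $N$ and vectors $\alpha,\beta$ such that, for all $v'\in D$:

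- (i) $N(v'-v)$ is zero, or its first nonzero coordinate is positive;
- (ii) if $N(v'-v)=0$, then $A(v')\ge A(v)+\alpha\cdot(v'-v)$ and $B(v')\ge B(v)+\beta\cdot(v'-v)$.

To see this, start from $P_0=P$. If $v$ is not in the relative interior of $P_j$, choose $n_{j+1}$ such that $n_{j+1}\cdot(v'-v)$ is nonnegative and not identically zero on $P_j$. Let $P_{j+1}$ be its zero set in $P_j$, which has smaller dimension. After at most $K$ steps, $v$ lies in the relative interior of $P_j$, where the restrictions of $A$ and $B$ have subgradients $\alpha$ and $\beta$. Take the $n_j$ as rows of $N$, and complete with zero rows.

The set of $(v,N,\alpha,\beta,v')$ with $v,v'\in D$ that violate (i) or (ii) is $\sigma$-compact, and so is its projection forgetting $v'$. The set of valid quadruples is therefore Borel. Choose a universally measurable selection $v\mapsto(N_v,\alpha_v,\beta_v)$, and a Borel injection $\tau:\mathbb R^K\to[0,1/3]$.

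By Lusin's theorem again, there is a compact $C\subset D$ on which $A$, $B$, $\tau$ and the selection are continuous, and for which the event
$$E=\{W\in C,\ H=A(W)-B(W)\}$$
has positive probability.

**Step 2: the penalty.** Let $\mathcal Y=\tau(C)\cup(1-\tau(C))\cup\{2\}$, a compact set. For $v\in C$ and $y\in\{\tau(v),1-\tau(v)\}$, define the affine maps
$$Q_y(v')=N_v(v'-v),$$
$$\ell_y(v')=(1-y)\big[A(v)+\alpha_v\cdot(v'-v)\big]+y\big[B(v)+\beta_v\cdot(v'-v)\big].$$
Put $Q_2=0$, and let $\ell_2$ be a constant with $2(A-B)+\ell_2\le A$ on $C$. All coefficients are continuous in $y\in\mathcal Y$, because $\tau$ is a homeomorphism from $C$ onto its image.

On the hyperplane $\{p\cdot v=1\}$ affine maps are linear. We can therefore write
$$Q_y(v)=\sum_sv_sq_s(y),\qquad M-y^2-2\ell_y(v)=v\cdot\phi(y),$$
with $q_s$ and $\phi$ continuous on $\mathcal Y$. Choose the constant $M$ so large that $\phi\ge0$.

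Set $\Phi(\nu)=\langle\phi,\nu\rangle$ if every $\nu_s$ is carried by $\mathcal Y$ and the vector measure $\sum_sq_s\,d\nu_s$ is zero. Set $\Phi(\nu)=\infty$ otherwise. This penalty is convex, l.s.c. and finite at $(\delta_2,\dots,\delta_2)$, so it is admissible.

**Step 3: its minimizers.** A predictor has finite objective if and only if $\hat Y\in\mathcal Y$ and $\mathbb E[Q_{\hat Y}(W)\mid\hat Y]=0$ almost surely. Applying (i) to the coordinates in turn shows that the second condition is equivalent to $Q_{\hat Y}(W)=0$ almost surely. For such predictors,
$$J(\hat Y)=\mathbb EH^2+M-2\,\mathbb E\big[H\hat Y+\ell_{\hat Y}(W)\big].$$
So any measurable choice of a maximizer of $Hy+\ell_y(W)$ over the nonempty compact set $\{y\in\mathcal Y:Q_y(W)=0\}$ is optimal. Such a choice exists by measurable selection.

On $E$, property (ii) and the choice of $\ell_2$ bound this maximum by $A(W)$. Both $y=\tau(W)$ and $y=1-\tau(W)$ are allowed and attain the bound. They give two distinct minimizers, and choosing between them with a fair coin gives one that is not deterministic. ∎

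## Appendix B. Proofs for two groups

### B.1 Proof of Lemma 1

For both choices of weights, $w=\iota(\Delta)$ with $\iota$ affine on each half-line, and $\Delta$ is a linear function of $w$. By the second fact, every DC curve is the preimage of a DC graph.

Conversely, take a DC graph given by $P,A,B$. On each half-line, $A\circ\iota$ and $B\circ\iota$ are convex functions on an interval. This interval is the union of countably many compact subintervals of its interior and at most two endpoints. On each of these pieces, both functions agree with finite convex functions on $\mathbb R$. This gives the covering.

Finally, Jordan weights vanish exactly where $\Delta=0$, and group weights never vanish. ∎

### B.2 Proof of Corollary 1

The two reductions used here are those of [1, Appendix A]. Given a predictor, let $\gamma^\pm$ be the law of $(H,\Delta(X),\hat Y)$ under $(\Delta(X)_\pm/m)\,\mathbb P$. Every pair of plans with first marginals $\mu^\pm$ arises in this way, and
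$$R(\hat Y)=m\int c_u\,d\gamma^++m\int c_u\,d\gamma^-+\mathbb E\big[(\hat Y-H)^2\mathbf 1_{\Delta(X)=0}\big].$$
Hence solutions of $(P_{\lambda,c})$ correspond one-to-one to optimal laws for (2) with Jordan weights and $\Phi=\lambda m\,\mathrm{OT}_c$. Theorem 1(c) and Lemma 1 give the first claim.

Under the constraint $y_1-y_2=u$, the minimum of $c_u(z_1,y_1)+c_u(z_2,y_2)$ is $(b-u)^2/s$. It is attained at the values (3), with $u$ in place of $u^*$. Gluing the three plans of a solution therefore gives a coupling of $\mu^+$ and $\mu^-$ whose $C$-cost is at most the value of $(P_{\lambda,c})$.

In the other direction, applying (3) to any coupling $\pi$ gives a competitor of cost at most $\int C\,d\pi$. So the two values agree. If $\pi$ is optimal, this competitor is the unique solution, which proves (3). ∎

### B.3 Proof of Theorem 2

The implication $1\Rightarrow2$ follows from Theorem 1(a, b), Lemma 1 and the correspondence in B.2. For $\lambda=\infty$, use the cost that is $0$ on the diagonal and $\infty$ elsewhere.

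Now suppose that $\mu^+$ charges $\mathcal G=\{h=F(d)\}$, where $F=A-B$ with $A,B$ convex on $\mathbb R$. The measure $\mu^+$ is carried by $\{0<d\le1/p_+\}$ and satisfies $\int(1+h^2)d^{-1}\,d\mu^+<\infty$. Put $\bar d=1+1/p_+$.

**Step 1: a minimization problem with ties exactly on $\mathcal G$.** Using right derivatives, define on $[0,\bar d]$
$$r_1(t)=2A'(t)+t+M,\qquad r_2(t)=-2B'(t)-t-M,$$
with $M$ so large that $r_1>0>r_2$. Both functions are right-continuous, $r_1$ is strictly increasing, $r_2$ is strictly decreasing, and $r_1+r_2=2F'$. Put
$$U(t)=\int_0^tr_1r_2,\qquad q_t(r)=U(t)-2rF(t)+tr^2,\qquad k(r)=\max_{0\le t\le\bar d}q_t(r).$$
The function $k$ is convex and $k(r)=\bar dr^2+O(1+|r|)$. Its right derivative is therefore $O(1+|r|)$. Moreover,
$$q_t(r)-q_d(r)=\int_d^t(r-r_1(x))(r-r_2(x))\,dx.\tag{8}$$
For $r\ge0$ the integrand has the sign of $r-r_1(x)$, and for $r\le0$ it has the sign of $r_2(x)-r$. Both expressions decrease strictly in $x$. So $t\mapsto q_t(r)$ has a unique maximizer $t(r)$, which is continuous in $r$, and $t(r_1(d))=t(r_2(d))=d$.

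For $z=(h,d)$ with $0<d\le1/p_+$, consider
$$G_z(r)=2rh-dr^2+k(r)=U(d)+2r\big(h-F(d)\big)+\big(k(r)-q_d(r)\big).$$
Since $\bar d-d\ge1$, it has minimizers, and they are $O(1+|h|)$ uniformly in $d$. The last bracket is nonnegative and vanishes exactly when $t(r)=d$. There are three cases.

- If $h=F(d)$, the minimizers are the $r$ with $t(r)=d$. They include $r_1(d)$ and $r_2(d)$.
- If $h<F(d)$, then $G_z(r)>G_z(r_1(d))$ for $r<r_1(d)$. On $[r_1(d),\infty)$ we have $k-q_d=\max_{t\ge d}(q_t-q_d)$, so $G_z$ is convex there. For $r>r_1(d)$, right-continuity and (8) give $t(r)>d$. A strictly convex parabola thus touches $G_z$ from below at $r$, so $G_z$ is constant on no subinterval. The minimizer is unique.
- If $h>F(d)$, the same argument on $(-\infty,r_2(d)]$ shows that the minimizer is unique.

**Step 2: the model.** Let $Z_1=(H_1,D_1)\sim\mu^+$. Off $\mathcal G$, let $\xi$ be the minimizer of $G_{Z_1}$. On $\mathcal G$, choose $\xi\in\{r_1(D_1),r_2(D_1)\}$ with an independent fair coin. Put $\beta=1+1/\lambda$ and
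$$H_2=-\beta\xi-\tfrac12k'(\xi),\qquad\mu^-=\operatorname{Law}(H_2,-1).$$
Both $\xi$ and $H_2$ are square-integrable.

To realize the pair $(\mu^+,\mu^-)$, let $X=(h,d)$ have law proportional to $d^{-1}\mu^++\mu^-$. Set $Y=h$ and $\mathbb P(S=+\mid X)=p_+(1+p_-d)\in[0,1]$. Since $d$ has mean zero, the priors are $p_\pm$ and $\Delta(X)=d$.

**Step 3: a dual certificate.** The strictly concave function $r\mapsto-2rh_2-\beta r^2-k(r)$ has a unique maximizer $\varrho(h_2)$. Call its maximum $V(h_2)$. By the definition of $H_2$, we have $\varrho(H_2)=\xi$.

Apply the inequality $x^2/a\ge2rx-ar^2$ three times, with $r=\varrho(h_2)$. It gives
$$\frac{(h_1-y_1)^2}{d_1}+\lambda(y_1-y_2)^2+(y_2-h_2)^2\ \ge\ G_{z_1}(r)+V(h_2)\ \ge\ \min G_{z_1}+V(h_2).\tag{9}$$
Equality holds if and only if $r$ minimizes $G_{z_1}$ and
$$h_1-y_1=d_1r,\qquad y_1-y_2=r/\lambda,\qquad y_2-h_2=r.\tag{10}$$
For $\lambda=\infty$, the middle term on the left of (9) is read as the constraint $y_1=y_2$.

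We check that the three equations (10) are compatible at $(Z_1,H_2)$. Since $\xi$ minimizes $G_{Z_1}$, a parabola touches the convex function $k$ from below at $\xi$, with slope $2D_1\xi-2H_1$. This slope is thus a subgradient of $k$ at $\xi$. The maximizer $t(r)$ is unique for every $r$, so Danskin's theorem shows that $k$ is differentiable. Hence $k'(\xi)=2D_1\xi-2H_1$, that is, $H_1-H_2=(D_1+\beta)\xi$. This is the sum of the equations (10).

So the coupling $(Z_1,H_2)$ achieves equality in (9). The right side of (9) is integrable, and its integral depends only on $\mu^\pm$. It follows that every solution of $(P_{\lambda,c_2})$, once its three plans are glued, satisfies equality in (9) almost surely.

**Step 4: no solution is a map.** Suppose that some solution has $y_1=T^+(z_1)$. By (10), $\tilde r(z_1)=(h_1-T^+(z_1))/d_1$ equals $\varrho(h_2)$ almost surely. So $\tilde r(Z_1)$ minimizes $G_{Z_1}$ and has the same law as $\xi$.

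Off $\mathcal G$ the two variables coincide, so their laws restricted to the event $\{Z_1\in\mathcal G\}$ also agree. On that event, $D_1=t(\tilde r(Z_1))=t(\xi)$. The restricted laws of $(D_1,\tilde r(Z_1))$ and $(D_1,\xi)$ are therefore equal.

The first is carried by the graph of $d\mapsto\tilde r(F(d),d)$. The second gives at most half of its mass to any graph. This contradicts $\mu^+(\mathcal G)>0$. ∎

## Appendix C. Proofs for Section 2.4

**Proof of Example 1.** Let $\pi_r(x)$ be the proportion of $t\in[0,r]$ for which $|\eta(x+t)-\eta(x)|\le r^{3/4}$. If (DC) fails, then $\eta$ agrees with a locally Lipschitz function on a set of positive measure. At every density point $x$ in that set, $\pi_r(x)\to1$ as $r\to0$.

For Brownian motion and fixed $x<1$, the Gaussian density bound gives $\mathbb E\,\pi_r(x)\le2r^{1/4}$. By Fatou's lemma, $\liminf_n\pi_{1/n}(x)=0$ almost surely. By Fubini's theorem, almost every path has this property at almost every $x$, and hence satisfies (DC). ∎

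**Proof of Proposition 1.** We use the following fact [19, Chapter 2]. For two laws on $\mathbb R$ with finite second moments, the quantile coupling is the unique minimizer of the quadratic cost. It is induced by a map when the first law has no atom.

$1\Rightarrow2$. The conditional law of $H$ given $W$ almost surely has no atom. Otherwise a conditional quantile of some rational order would give a charged graph. A minimizer exists by the compactness argument in A.1.

Given $W$, replace the conditional law of $(H,\hat Y)$ by the quantile coupling of its marginals. This preserves the laws of $(H,W)$ and of $(W,\hat Y)$, and hence the penalty. By optimality, the conditional law was already the quantile coupling. So $\hat Y$ is deterministic.

$2\Rightarrow1$. We use the rigidity of two-way transports observed in [14]. Suppose that $\mathbb P(H=F(W))>0$, and take a Borel injection $\tau:\mathbb R^K\to[0,1/3]$. Let $\hat Y^*=\tau(W)+\zeta$, where $\zeta=1$ if $H>F(W)$, $\zeta=0$ if $H<F(W)$, and $\zeta$ is a fair coin otherwise. Then $W=\theta(\hat Y^*)$ for a Borel map $\theta$. Let $\Phi$ be $0$ at $\nu(\hat Y^*)$ and $\infty$ elsewhere.

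Any predictor has law $\sum_sp_s\nu_s$, and $\mathbb E[W_s\mid\hat Y=\cdot\,]$ is the density of $\nu_s$ with respect to this law. A feasible $\hat Y$ therefore has the law of $\hat Y^*$ and satisfies $\mathbb E[W\mid\hat Y]=\theta(\hat Y)$. Since $\mathbb E|\theta(\hat Y)|^2=\mathbb E|W|^2$, we get $W=\theta(\hat Y)$ almost surely.

So $(W,\hat Y)$ has the law of $(W,\hat Y^*)$. Given $W$, the pair $(H,\hat Y^*)$ is the quantile coupling. Hence the law of $(H,W,\hat Y^*)$ is the only optimal one, and it is not deterministic. ∎

## Appendix D. Proof of Proposition 2

**The objective.** Define
$$\hat R(\hat Y)=\mathbb E(\hat Y-\hat\eta(X))^2,\qquad\hat J(\hat Y)=\hat R(\hat Y)+\sup_{\phi\in\mathcal A}\mathbb E[\hat w(X)\cdot\phi(\hat Y)].$$
Since $|\phi(y)|\le\sqrt2\|\phi\|$, every predictor with values in $[0,1]$ satisfies
$$|J-\hat J|\le2\|\hat\eta-\eta\|_{L^1}+\sqrt2\,\Lambda\|\hat w-w\|_{L^1}.\tag{11}$$

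Let $\xi_i=\hat w(X_i)k_{f_i(X_i)}$, so that $\|\xi_i\|\le G:=\sqrt2\,\omega$. Let $m_i$ be its conditional mean given $X_1,\dots,X_{i-1}$. The step size is $\theta=\Lambda/(G\sqrt n)$. For $\phi\in\mathcal A$, the projection gives
$$\|\phi^{i+1}-\phi\|^2\le\|\phi^i-\phi\|^2-2\theta\langle\phi-\phi^i,\xi_i\rangle_{\mathcal H}+\theta^2G^2.$$
Summing over $i$ yields $\sum_i\langle\phi-\phi^i,\xi_i\rangle_{\mathcal H}\le\Lambda G\sqrt n$. Therefore
$$\hat J(\hat Y_n)\le\frac1n\sum_i\big[\hat R(f_i)+\langle\phi^i,\xi_i\rangle_{\mathcal H}\big]+\frac{\Lambda G}{\sqrt n}+\frac\Lambda n\Big\|\sum_i(\xi_i-m_i)\Big\|.$$
Martingale increments are orthogonal, so the last term has mean at most $\Lambda G/\sqrt n$. In the first term, $\xi_i$ may be replaced by $m_i$ under the expectation. The pointwise minimality of $f_i$ gives $\hat R(f_i)+\langle\phi^i,m_i\rangle_{\mathcal H}\le\inf\hat J$.

Hence $\mathbb E\,\hat J(\hat Y_n)\le\inf\hat J+2\Lambda G/\sqrt n$. Two applications of (11) prove the first claim.

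**The predictor.** The argument is a one-dimensional analogue of the stability estimates in [18]. The set $\mathcal A$ is convex and compact for the uniform norm, and $L_\phi(\gamma)$ is continuous and affine in each argument. By Sion's minimax theorem there is $\phi\in\mathcal A$ such that $\mathbb E\,u(H,W)=\min J$, where
$$u(h,v)=\min_{y\in[0,1]}\{(y-h)^2+v\cdot\phi(y)\}.$$
Let $T(h,v)\in[0,1]$ be the smallest minimizer. It is a subgradient of the convex function $h\mapsto(h^2-u(h,v))/2$, so it is nondecreasing in $h$.

For a predictor with values in $[0,1]$, the gap $e=(\hat Y-H)^2+W\cdot\phi(\hat Y)-u(H,W)$ is nonnegative and has mean at most $J(\hat Y)-\min J$. The analogue of (7) at $h'=H\pm r$ gives, for $r>0$,
$$T(H-r,W)-\frac e{2r}\le\hat Y\le T(H+r,W)+\frac e{2r}.$$
Since $\int_{\mathbb R}[T(h+r,v)-T(h-r,v)]\,dh\le2r$, we obtain
$$\mathbb E|\hat Y-T(H,W)|\le\inf_{r>0}\Big(2\kappa r+\frac{\mathbb Ee}{2r}\Big)\le2\sqrt{\kappa\,(J(\hat Y)-\min J)}.$$
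Applied to a minimizer, this shows that $f^*(X)=T(H,W)$. Applied to $\hat Y_n$, together with Jensen's inequality, it proves the second claim. ∎

## Appendix E. Proof of Proposition 3

Put $\theta=\epsilon^2$, $\delta=\epsilon^3$ and $a=\epsilon^4$. Let $X=(\sigma,U)$, where $\sigma$ is uniform on $\{\pm1\}$ and $U$ is independent and uniform on $[0,1]$. Set
$$\mathbb P(S=\pm\mid X)=\frac{1\pm a\sigma}2,\qquad Y=\eta(X)=\sigma+\delta U.$$
Then $\Delta=2a\sigma$, and $\mu^\pm$ charge no measurable graph. In group $\pm$, we have $\sigma=1$ with probability $(1\pm a)/2$, and $U$ remains uniform and independent of $\sigma$.

**A good predictor.** Let $f=\sigma$ if $U>\theta$, and $f=2U/\theta-1$ otherwise. Then $\mathbb E(f-\sigma)^2=4\theta/3$, so
$$R(f)\le\big(\sqrt{4/3}\,\epsilon+\epsilon^3\big)^2\le2\epsilon^2.$$
Each group quantile function of $f$ rises from $-1$ to $1$ with slope $2/\theta$, and the two are shifted by $(1-\theta)a$. Their difference lies in $[0,2a/\theta]$ and has integral at most $2a$. Hence $D(f)^2\le4a^2/\theta=4\epsilon^6$, which proves item 2.

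**The quadratic path.** Here $s=4a$ is constant, so the cost $C$ of Corollary 1 is a multiple of $(h_1-h_2)^2$. The optimal plan is monotone, and $b=2$. Formula (3) gives
$$f_\lambda=t\sigma+\delta U,\qquad t=\frac1{1+4a\lambda},\qquad R(f_\lambda)=(1-t)^2.$$
The same computation for exact DP, where $u^*=0$, gives $t=0$ and proves item 1.

The predictor $f_\lambda$ is uniformly within $\delta/2$ of $t\sigma+\delta/2$, whose disparity is $2t\sqrt a$. So $D(f_\lambda)\ge2t\epsilon^2-\epsilon^3$. The bound $D(f_\lambda)\le2\epsilon^3$ thus forces $t\le3\epsilon/2$, and then $R(f_\lambda)\ge1-3\epsilon$.

**The total variation path.** By (3), each prediction either stays equal to $\eta$ or moves to $(h_1+h_2)/2\in[0,\delta]$. Let $t$ now be the probability that it stays. A moved prediction travels at least $1-\delta$, so $R(f_\lambda)\ge(1-t)(1-\delta)^2$.

Let $V=\sigma$ if the prediction stays, and $V=0$ otherwise. The group means of $V$ differ by $\mathbb E[\Delta V]=2at$. Since $V$ is integer-valued, $D(V)^2\ge2at$. Moreover $|f_\lambda-V-\delta/2|\le\delta/2$, so $D(f_\lambda)\ge\epsilon^2\sqrt{2t}-\epsilon^3$.

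The bound $D(f_\lambda)\le2\epsilon^3$ therefore forces $t\le9\epsilon^2/2$. Then
$$R(f_\lambda)\ge1-\tfrac92\epsilon^2-2\epsilon^3\ge1-3\epsilon.$$
This proves item 3. ∎
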